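# H∞-Optimal Weight Prediction: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hassibi and Kailath gave an adaptive filter that predicts a constant weight vector with the least possible worst-case energy gain. We give a short, self-contained proof of this result. It rests on two facts: a nonnegative quadratic polynomial is convex, and a convex function is smallest at a stationary point. The proof covers arbitrary real inputs, nonlinear competing estimators, and finite or infinite horizons. Whenever the optimal gain is finite, it works at the optimum itself, where the filter's matrices may be singular. The printed formula for that gain needs a correction, which we supply. The same argument proves the H∞ optimality of LMS for exciting inputs under the usual step-size condition. It also gives exact feasibility tests for exponential weighting and, at levels of at least one, for drifting weights.

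## 1. INTRODUCTION

Least-squares filters are judged by their average behaviour under a noise model. An H∞ filter is judged by the largest ratio of error energy to disturbance energy that any disturbance can produce. Hassibi, Sayed and Kailath [2] found that the LMS algorithm minimizes this ratio for output prediction, provided the inputs are exciting and the learning rate is not too large. Hassibi and Kailath [1] went on to predict the whole weight vector. Their solution, Theorem 2 of [1], is the main theorem considered here. Theorem 1 of [1] recalls the LMS result, and we prove it too.

Three routes to such results are available. The one indicated in [1] specializes the general H∞ filter, which can be derived from Krein-space projections, a Riccati recursion and inertia conditions [3, 4]. The most elementary one known to us is the energy method of Sayed and Rupp [5, 6]. It derives a one-step energy inequality for a given filter and sums it, leaving optimality to a separate argument about bad disturbances. The third propagates a "cost-to-come" by forward dynamic programming (see [7], and [8] for a recent use).

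We take from [3, 4, 7] the indefinite quadratic cost and the idea of using its minimizer as the estimate. The simplification is that the minimum never has to be computed. Each new error term is a square centred at the current minimizer, so subtracting it changes neither the value nor the gradient there. Only convexity remains to be checked, and convexity is also necessary, whatever the estimator. Thus one observation gives the filter, its guarantee and the matching lower bound. No result from H∞ theory is used.

Some statements in [1] cannot be proved as printed. Its formula (9) gives the optimal gain as an infimum over time, in terms of a largest singular value. The correct formula has a supremum and the smallest singular value. We prove the theorem in this form, with the same filter and no added hypothesis on the inputs. The auxiliary bounds (12) and (23) of [1] also fail for general vector inputs, and we replace them by exact tests. Section 3 gives the counterexamples. We have not compared these corrections with the later account in [9, Ch. 11], and claim no priority for them. The finite-memory problem of [1] is not treated.

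## 2. ENERGY GAINS AND H∞ ESTIMATION

All quantities are real, and $|\cdot|$ is the Euclidean norm. We write $M\succeq0$ when the symmetric matrix $M$ is positive semidefinite, and $\underline\sigma(M)$ for its smallest singular value. Time runs over $0\le i<N$, where $1\le N\le\infty$.

### 2.1. Problem Formulations

The observations are
$$d_i=h_i^Tw+v_i, \tag{1}$$
where the inputs $h_i\in\mathbb R^n$ are known, and the weight vector $w$ and disturbances $v_i$ are not. An initial guess $w_{-1}$ and a constant $\mu>0$ are given. An *estimator* is any rule, linear or not, that produces $w_i$ from $d_0,\dots,d_i$. Given matrices $L_j$ specify which errors are counted.

**Definition 1 (Achievable Level).** An estimator *achieves the level* $\gamma>0$ if
$$\sum_{j<N}|L_j(w-w_{j-1})|^2\le\gamma^2\Big(\mu^{-1}|w-w_{-1}|^2+\sum_{j<N}v_j^2\Big) \tag{2}$$
for every $w$ and every square-summable $v$. Its H∞ norm is the infimum of the levels it achieves, with $\inf\emptyset=\infty$. The *optimal gain* is the infimum of this norm over all estimators.

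**Problem 1 (Output Prediction).** For $L_j=h_j^T$, determine the optimal gain $\gamma_o$ and an estimator attaining it.

**Problem 2 (Weight Prediction).** Do the same for $L_j=I$. Call the optimal gain $\gamma_s$.

**Problem 3 (Exponential Weights).** Fix $0<\lambda<1$. Solve Problem 1 with the $j$th term of both sums in (2) multiplied by $\lambda^{-j}$. Call the optimal gain $\gamma_\lambda$.

### 2.2. Solutions

One lemma solves all three problems.

**Lemma 1 (Convexity Test).** *The level $\gamma$ is achievable if and only if*
$$M_i:=\mu^{-1}I+\sum_{j<i}h_jh_j^T-\gamma^{-2}\sum_{j\le i}L_j^TL_j\succeq0\qquad\text{for all } i. \tag{3}$$
*In that case the equations*
$$(M_i+h_ih_i^T)(w_i-w_{i-1})=h_i\,(d_i-h_i^Tw_{i-1}) \tag{4}$$
*can be solved successively for $w_0,w_1,\dots$, and every estimator satisfying them achieves $\gamma$.*

*Proof.* Fix an estimator and the data $d_j$, so that the estimates $w_j$ are fixed too. Then
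$$J_i(w)=\mu^{-1}|w-w_{-1}|^2+\sum_{j<i}(d_j-h_j^Tw)^2-\gamma^{-2}\sum_{j\le i}|L_j(w-w_{j-1})|^2$$
is a quadratic polynomial in $w$ with Hessian $2M_i$. The estimator achieves $\gamma$ exactly when $J_i(w)\ge0$ for all $i$, all $w$ and all data. Indeed, (2) gives $J_i(w)\ge0$ on taking $v_j=d_j-h_j^Tw$ for $j<i$ and $v_j=0$ afterwards. The converse follows on letting $i$ run to the end of the horizon.

*Necessity.* A nonnegative quadratic polynomial has a positive semidefinite Hessian.

*Sufficiency.* By (3), each $J_i$ is convex. To get $J_i\ge0$ it is therefore enough to show that
$$\nabla J_i(w_{i-1})=0,\qquad J_i(w_{i-1})\ge0. \tag{5}$$
This is clear for $i=0$. Suppose it holds for $i$. Then
$$K(w)=J_i(w)+(d_i-h_i^Tw)^2$$
is a nonnegative quadratic polynomial, so it has a stationary point. (Its linear coefficient is orthogonal to the kernel of its Hessian, hence lies in the range.) Since $\nabla J_i(w)=2M_i(w-w_{i-1})$, equation (4) says precisely that $\nabla K(w_i)=0$. Now
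$$J_{i+1}(w)=K(w)-\gamma^{-2}|L_{i+1}(w-w_i)|^2,$$
and the subtracted term vanishes at $w_i$ together with its gradient. So (5) holds for $i+1$. ∎

When $M_i$ has an inverse $P_i$, we have $(M_i+h_ih_i^T)P_ih_i=(1+h_i^TP_ih_i)h_i$. Equation (4) then takes the form used in [1]:
$$w_i=w_{i-1}+\frac{P_ih_i}{1+h_i^TP_ih_i}\,(d_i-h_i^Tw_{i-1}). \tag{6}$$

Put $\bar h=\sup_i|h_i|^2$ and $\underline h=\inf_i|h_i|^2$. The inputs are *exciting* if $N=\infty$ and $\sum_i|h_i|^2=\infty$.

**Theorem 1 (Solution to Problem 1).** *If the inputs are exciting and $\mu\bar h\le1$, then $\gamma_o=1$. This gain is attained by the LMS algorithm*
$$w_i=w_{i-1}+\mu h_i(d_i-h_i^Tw_{i-1}).$$

*Proof.* For $\gamma=1$ we have $M_i=\mu^{-1}I-h_ih_i^T\succeq0$, and (4) is LMS. For $\gamma<1$, condition (3) fails because
$$\operatorname{tr}M_i\le n\mu^{-1}-(\gamma^{-2}-1)\sum_{j\le i}|h_j|^2\longrightarrow-\infty.\qquad∎$$

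**Theorem 2 (Solution to Problem 2; Main Theorem).** *For arbitrary inputs,*
$$\gamma_s^2=\sup_{0\le i<N}\ \frac{i+1}{\mu^{-1}+\underline\sigma\big(\sum_{j<i}h_jh_j^T\big)}. \tag{7}$$
*If this number is finite, the optimal gain is attained by the estimator (4) with*
$$M_0=(\mu^{-1}-\gamma_s^{-2})I,\qquad M_{i+1}=M_i+h_ih_i^T-\gamma_s^{-2}I. \tag{8}$$
*At every step where $M_i$ is invertible, this estimator is (6) with $P_i^{-1}=M_i$.*

*Proof.* With $L_j=I$, condition (3) reads
$$\mu^{-1}+\underline\sigma\Big(\sum_{j<i}h_jh_j^T\Big)\ge(i+1)\gamma^{-2}\qquad\text{for all }i.$$
This holds exactly when $\gamma^2$ is at least the right side of (7). At $\gamma=\gamma_s$, the matrices (3) satisfy (8). ∎

Note that $M_i$ is singular at any index where the supremum in (7) is attained. There the matrix $P_i$ of [1] does not exist, but (4) and its proof are unaffected. Note also that if only an upper bound $\gamma\ge\gamma_s$ is known in advance, using it in (8) gives a filter that achieves $\gamma$.

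For comparison, a proof of Theorem 2 by the energy method would assume $M_i$ positive definite and derive the identity
$$|w-w_i|^2_{M_i+h_ih_i^T}+\frac{(d_i-h_i^Tw_{i-1})^2}{1+h_i^TP_ih_i}=|w-w_{i-1}|^2_{M_i}+v_i^2,$$
or the inequality it implies, where $|x|_M^2=x^TMx$. It would then sum over time, deal with singular $M_i$, and establish the lower bound separately. Lemma 1 needs no such identity, inverts no matrix and has no exceptional case. Its lower bound takes one sentence.

**Theorem 3 (Solution to Problem 3).** *For $\gamma>0$ define*
$$E_0=\mu^{-1}I-\gamma^{-2}h_0h_0^T,\qquad E_{i+1}=\lambda E_i+\lambda h_ih_i^T-\gamma^{-2}h_{i+1}h_{i+1}^T.$$
*The level $\gamma$ is achievable if and only if every $E_i\succeq0$. It is then achieved by (4) with $E_i$ in place of $M_i$. If $n=1$ and $0<\underline h\le\bar h<\infty$, then*
$$\gamma_\lambda^2\le\max\Big(\mu\bar h,\ 1+\frac{1-\lambda}{\lambda}\,\frac{\bar h}{\underline h}\Big). \tag{9}$$

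*Proof.* Multiply $d_j$, $h_j$ and $v_j$ by $\lambda^{-j/2}$. This turns Problem 3 into Problem 1, with matrices $M_i=\lambda^{-i}E_i$. Lemma 1 gives the test, and multiplying the rescaled equation (4) by $\lambda^i$ gives the estimator.

For $n=1$, let $\gamma^2$ be the right side of (9), and put $s_i=\gamma^2E_i+h_i^2$. Then $s_0=\gamma^2/\mu\ge\bar h$. If $s_i\ge\bar h$, then
$$s_{i+1}=\lambda s_i+\lambda(\gamma^2-1)h_i^2\ge\lambda\bar h+(1-\lambda)\bar h=\bar h.$$
Hence $E_i\ge0$ for all $i$. ∎

### 2.3. General Time-Variation

Now let the weights drift, so that $d_i=h_i^Tx_i+v_i$. The prediction $\hat x_i$ depends on $d_0,\dots,d_{i-1}$. The initial guess $\hat x_0$ and a constant $q>0$ are given.

**Problem 4 (Time-Variation).** Find the levels $\gamma$ for which some estimator guarantees
$$\sum_j\big(h_j^T(x_j-\hat x_j)\big)^2\le\gamma^2\Big(\mu^{-1}|x_0-\hat x_0|^2+\sum_jv_j^2+q^{-1}\sum_j|x_{j+1}-x_j|^2\Big)$$
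whenever the right side is finite. Call their infimum $\gamma_g$.

Constant weights are allowed here. So for exciting inputs, the trace argument of Theorem 1 excludes every $\gamma<1$.

**Theorem 4 (Solution to Problem 4 for $\gamma\ge1$).** *Let $\gamma\ge1$, and define positive definite matrices by*
$$\Pi_0=\mu I,\qquad S_i=\Pi_i^{-1}+(1-\gamma^{-2})h_ih_i^T,\qquad \Pi_{i+1}=S_i^{-1}+qI.$$
*The level $\gamma$ is achievable if and only if $M_i:=\Pi_i^{-1}-\gamma^{-2}h_ih_i^T\succeq0$ for all $i$. It is then achieved by*
$$\hat x_{i+1}=\hat x_i+S_i^{-1}h_i(d_i-h_i^T\hat x_i). \tag{10}$$

*Proof.* Fix an estimator and the data. Let $J_i(x)$ be the infimum, over $x_0,\dots,x_{i-1}$ with $x_i=x$, of
$$\mu^{-1}|x_0-\hat x_0|^2+\sum_{j<i}\Big[(d_j-h_j^Tx_j)^2+q^{-1}|x_{j+1}-x_j|^2\Big]-\gamma^{-2}\sum_{j\le i}\big(h_j^T(x_j-\hat x_j)\big)^2.$$
As in Lemma 1, the estimator achieves $\gamma$ exactly when every $J_i\ge0$ for all data. (Continue a trajectory by $v_j=0$ and $x_{j+1}=x_j$ for $j\ge i$.) With $K(y)=J_i(y)+(d_i-h_i^Ty)^2$, we have
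$$J_{i+1}(x)=K^+(x)-\gamma^{-2}\big(h_{i+1}^T(x-\hat x_{i+1})\big)^2,\qquad K^+(x)=\inf_y\big[K(y)+q^{-1}|x-y|^2\big].$$

Suppose $J_i$ is quadratic with Hessian $2M_i$, as $J_0$ is. Since $M_i+h_ih_i^T=S_i$ is positive definite, $K(y)=c+(y-a)^TS_i(y-a)$ for some $a$ and $c$. Diagonalize $S_i$ orthogonally and use the scalar formula $\min_y[sy^2+q^{-1}(x-y)^2]=x^2/(s^{-1}+q)$, valid for $s>0$. This gives
$$K^+(x)=c+(x-a)^T\Pi_{i+1}^{-1}(x-a).$$
By induction, every $J_i$ is quadratic with Hessian $2M_i$, whatever the estimator. Necessity follows.

For sufficiency, repeat the induction (5) with $\hat x_i$ in place of $w_{i-1}$. If it holds at time $i$, then $c\ge0$, and (10) says that $\hat x_{i+1}=a$. Thus $J_{i+1}$ has value $c\ge0$ and zero gradient at $\hat x_{i+1}$. ∎

When $M_i$ is invertible, (10) has the form (6), and is the filter of Theorem 5 in [1].

## 3. EXAMPLES

Three examples, all with $N=\infty$, show why the statements above differ from the printed ones.

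**Example 1 (The supremum, and singular matrices).** Let $n=1$ and $h_i=1$. The ratios in (7) move monotonically from $\mu$ towards $1$, so $\gamma_s^2=\max(\mu,1)$. An infimum would give $1$ when $\mu>1$. That is impossible, since with $v=0$ the first error $w-w_{-1}$ alone gives an energy ratio of $\mu$.

For $\mu=1$, every $M_i$ is zero, so no $P_i$ exists. Equation (4) still gives the optimal estimator $w_i=d_i$.

**Example 2 (The smallest singular value).** Let $n=2$, $h_i=(1,0)^T$ and $w_{-1}=0$. The largest singular values of $\sum_{j<i}h_jh_j^T$ are the same as in Example 1, but now $\gamma_s=\infty$.

To see this directly, take $v=0$ and $w=\pm(0,1)^T$. Both choices produce zero data, and hence the same estimates. Their squared errors add up to at least $2$ at every step, so one of them has infinite error energy.

**Example 3 (Input lengths do not control tracking).** Let $n=2$, with $h_j=(1,0)^T$ for $j<m$ and $h_j=(0,1)^T$ for $j\ge m$. These inputs are exciting, and $\bar h=\underline h=1$ for every $m$. The lower right entry of $E_m$ in Theorem 3 is $\lambda^m\mu^{-1}-\gamma^{-2}$. That of $M_m$ in Theorem 4 is $(\mu+mq)^{-1}-\gamma^{-2}$. Therefore
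$$\gamma_\lambda^2\ge\mu\lambda^{-m},\qquad\gamma_g^2\ge\mu+mq.$$
Both are unbounded in $m$. So (9), which is (12) of [1], does not extend to general vector inputs. The bound $\gamma_g^2\le1+q\bar h$, which is (23) of [1], fails as well.

## 4. CONCLUSION

For a constant weight vector, a level is achievable exactly when the accumulated cost $J_i$ is convex at every time. Its Hessian depends neither on the observations nor on the estimator, so one test serves for both the upper and the lower bound. For weight prediction, the test is an eigenvalue inequality that gives the optimal gain, and the stationarity equation is the filter of Hassibi and Kailath. For exponential weighting or drifting weights in more than one dimension, Example 3 shows that any general a priori bound must use the directions of the inputs as well as their lengths.
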